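# Orthogonalize Later, Pay the Logarithm: Understanding the Order of Operations in Muon via Noise Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon averages gradients before orthogonalizing them, and this order is known to give a better aligned single update than the reverse order. We ask how much of the advantage survives when updates are rescaled and summed over time. The *price* of a pipeline is the factor by which it increases the number of gradients needed to resolve a weak signal. The best guarantee we know of says that heavy momentum divides the excess price by at least three. We prove that it reduces the price to at most its logarithm, plus a constant. This holds for every matrix shape under Gaussian noise with an arbitrary row or column covariance, and for general Kronecker covariances in the wide limit. For $m\times n$ matrices with an arbitrary row covariance, the worst-case price of orthogonalizing first is exactly $\pi n/2$ when $m=n$ and is infinite when $m>n$. For Muon with heavy momentum it is $\frac12\log n+O(1)$ in both cases. A suitable Nesterov weight lowers it to an absolute constant. These results rest on a new dimension-free noise-sensitivity inequality for the polar factor.

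## 1 Introduction

Muon [2] updates a weight matrix with the polar factor $\mathcal O(X)=UV^\top$ of a momentum buffer $X=U\Sigma V^\top$. The polar factor discards the singular values, so it loses some of the information in the gradients. The earlier Orthogonal-SGDM [3] uses the same two operations in the opposite order.

Li, Zhang, Liu and Bao [1] isolate the role of this order by comparing three pipelines on a gradient stream $\{G_t\}$:

$$
\begin{aligned}
\text{Pre-polar:}\quad&\Delta W_t=\mathcal O(M_t),&&M_t=\beta M_{t-1}+(1-\beta)G_t,\\
\text{Post-polar:}\quad&\Delta W_t=\widetilde M_t,&&\widetilde M_t=\beta\widetilde M_{t-1}+(1-\beta)\mathcal O(G_t),\\
\text{Polar-only:}\quad&\Delta W_t=\mathcal O(G_t).
\end{aligned}
$$

They prove that, for heavy momentum, Pre-polar has the largest expected inner product with the signal. That score concerns one update and depends on its length, and they note that part of Post-polar's deficit may be shrinkage. A learning rate can undo shrinkage. The weights also add up many updates, which averages the noise in all three pipelines.

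After these two corrections, the known advantage is modest. Xie [4] compares the accumulated variance of Muon with that of a linear method having the same mean response. For large square matrices with isotropic noise, momentum lowers the ratio from about $1.39$ to about $1.08$. The guarantee in [4] is that heavy momentum leaves at most a third of the excess. This leads to our question:

> *Once updates are rescaled and summed over time, how much can the order of momentum and orthogonalization matter?*

Under anisotropic noise it can matter exponentially. In a direction with little noise, most of the variance of the polar factor can come from nonlinear interactions with the other directions. We show that whenever this extra variance is large, it is also very sensitive to small changes of the input. A slowly moving buffer therefore refreshes it many times within one momentum window, and it averages out. Momentum applied after the polar factor cannot have this effect.

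**Contributions.**

1. **Noise sensitivity and the logarithmic law (Theorem 1, Corollaries 1 and 2).** Under one-sided noise, we bound the correlation of two polar factors uniformly in the covariance and the shape. If Post-polar has price $\Lambda$ in some direction, Pre-polar with window $T$ has price at most $\Lambda/(2T-1)+1+\log(2\Lambda-1)$. A Nesterov weight of order $T^{-1/2}$ removes the logarithm.
2. **Sharp worst-case separation (Theorem 2).** We determine the worst-case price of each pipeline. For square matrices, Muon's is of order $n/T+\log(2n)$.
3. **Two-sided noise (Theorem 3).** In the wide limit, the law holds for general Kronecker covariances with the optimal coefficient $\frac12$.

Earlier work is discussed in Appendix A. All proofs are in Appendices B–E.

## 2 Preliminaries and Analysis Setup

**Notation.** A *standard* array has independent $\mathcal N(0,1)$ entries. Standard arrays $Z,Z'$ are *$\rho$-correlated* if $Z'=\rho Z+\tau\widetilde Z$, where $\widetilde Z$ is an independent copy and $\tau=\sqrt{1-\rho^2}$. A prime marks a quantity computed from the second array. We write $\chi_k$ for the length of a standard vector in $\mathbb R^k$, and $c,C$ for positive absolute constants.

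**Momentum window.** As in [1], $T=1/(1-\beta)$. All buffers are stationary.

**Gradient model.** We use the time-invariant signal of [1], with the Kronecker noise structure familiar from [10].

**Assumption 1 (Kronecker Gaussian perturbation).** For $t\in\mathbb Z$,
$$G_t=G^{\rm sig}+AZ_tB\in\mathbb R^{m\times n},$$
where the $Z_t$ are independent standard matrices and $A,B$ are positive definite. The noise is *one-sided* if $A$ or $B$ is a multiple of the identity.

The polar factor is orthogonally equivariant, so we take $A=\operatorname{diag}(a_i)$ and $B=\operatorname{diag}(b_j)$. We call $(i,j)$ a *mode*.

**Price of a pipeline.** At $G^{\rm sig}=0$, define the response, the long-run variance and the price of a mode by
$$
J_{ij}=\frac{\partial\,\mathbb E(\Delta W_t)_{ij}}{\partial G^{\rm sig}_{ij}},\qquad
v_{ij}=\lim_{K\to\infty}\frac1K\operatorname{Var}\sum_{t=1}^K(\Delta W_t)_{ij},\qquad
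\Lambda_{ij}=\frac{v_{ij}}{J_{ij}^2a_i^2b_j^2}.
$$
Responses and covariances between different modes vanish. For a weak signal $\theta e_ie_j^\top$, the sum of $K$ updates has squared signal-to-noise ratio
$$
(1+o(1))\,\frac{K\theta^2}{a_i^2b_j^2\,\Lambda_{ij}}\qquad(\theta\to0,\ K\to\infty)\tag{1}
$$
in that mode. The pipeline thus needs $\Lambda_{ij}$ times as many gradients as a plain sum does. Rescaling the update, even mode by mode, leaves the price unchanged. For isotropic noise it is the response-matched ratio of [4].

**Correlation profile.** Fix a mode and drop its indices from $\Lambda$. For $O=\mathcal O(AZB)$ and $\rho$-correlated $Z,Z'$, put
$$
\Phi(\rho)=\frac{\mathbb E[O_{ij}O'_{ij}]}{(\mathbb E[O_{ij}Z_{ij}])^2},\qquad 0\le\rho\le1 .
$$
The next statement applies the Hermite calculation of [4] to each mode.

**Proposition 1 (Prices from the profile).** *We have $\Phi(\rho)=\sum_{k\text{ odd}}w_k\rho^k$ with $w_k\ge0$ and $w_1=1$. Polar-only, and Post-polar with any $\beta$, have the same price $\Lambda^{\rm post}=\Phi(1)$. The Pre-polar price satisfies*
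$$
\max\Big\{\Lambda^{\rm pre}_\infty,\frac{\Lambda^{\rm post}}{2T-1}\Big\}\le\Lambda^{\rm pre}_T\le\Lambda^{\rm pre}_\infty+\frac{\Lambda^{\rm post}}{2T-1},
\qquad
\Lambda^{\rm pre}_\infty:=\lim_{T\to\infty}\Lambda^{\rm pre}_T=\int_0^1\frac{\Phi(\rho)}\rho\,d\rho .\tag{2}
$$

So $\Lambda^{\rm post}=\sum w_k$, while $\Lambda^{\rm pre}_\infty=\sum w_k/k$. The factor three in [4] comes from the absence of degree two. To go further, one must show that the weights cannot concentrate in low degrees.

## 3 Decorrelating Effect of Momentum: Noise Sensitivity and the Logarithmic Law

**Noise sensitivity.** Our main estimate bounds the profile by a function that involves neither the covariance nor the dimensions.

**Theorem 1 (Noise sensitivity of the polar factor).** *Under Assumption 1 with one-sided noise, for all $m,n\ge1$, every mode and every $0\le\rho<1$,*
$$\Phi(\rho)\le\frac{2\rho}{1-\rho^2}.$$

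In particular, the total weight in degrees up to $k$ is $O(k)$. A large price $\Lambda^{\rm post}$ must therefore be carried mostly by degrees at least of order $\Lambda^{\rm post}$.

**Corollary 1 (Logarithmic law).** *Under the conditions of Theorem 1, for every $T\ge1$,*
$$\Lambda^{\rm pre}_T\le\frac{\Lambda^{\rm post}}{2T-1}+1+\log\big(2\Lambda^{\rm post}-1\big).$$

The price along a general direction is a weighted average of the prices of the modes, with weights that do not depend on the pipeline. By concavity, Corollary 1 holds along every direction.

**Remark 1 (The law fails for the entrywise sign).** Take the $3\times1$ noise $\xi=(g_1,\,g_2,\,(g_1+g_2)/\sqrt2+\delta g_3)$ with $g$ standard, and let $u=(1,1,-\sqrt2)$. Then $\operatorname{Var}\langle u,\xi\rangle=2\delta^2$. As $\delta\to0$, the response of $\operatorname{sign}(\xi)$ tends to $\sqrt{2/\pi}\,I$, and $\langle u,\operatorname{sign}\xi\rangle$ tends in $L^2$ to a nonzero function. Along $u$, the sign map therefore has price of order $\delta^{-2}$ in both orders, even as $T\to\infty$.

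**Removing the logarithm.** The logarithm comes from short lags, at which the buffers are almost identical. Extra weight on the current gradient, as in Nesterov or quasi-hyperbolic momentum [9], decorrelates them. The usual Nesterov weight is of order $1/T$. We use a larger one.

**Corollary 2 (A constant price).** *Under the conditions of Theorem 1, the update $\mathcal O\big(M_t+G_t/\sqrt{2T-1}\big)$ has price at most*
$$\frac{\Lambda^{\rm post}}T+2\log3 .$$

## 4 Worst-Case Separation of the Pipelines

We next show that $\Lambda^{\rm post}$ can be large and that the logarithm is necessary. A bar denotes the supremum over all positive definite $A$ and all modes, with $B=I$.

**Theorem 2 (Worst-case prices).** *Let $m\ge n\ge1$.*

*(i) **Post-polar and Polar-only.***
$$\overline{\Lambda^{\rm post}}=\begin{cases}\pi n/2,&m=n,\\ \infty,&m>n.\end{cases}$$

*(ii) **Pre-polar with heavy momentum.***
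$$\tfrac12\log(1+n/4)\le\overline{\Lambda^{\rm pre}_\infty}\le\tfrac12\log n+C .$$

*(iii) **Pre-polar with a finite window.** If $m=n$, then for all $T\ge1$,*
$$c\Big(\frac nT+\log(2n)\Big)\le\overline{\Lambda^{\rm pre}_T}\le C\Big(\frac nT+\log(2n)\Big).$$

For square matrices, a single quiet row gives all the lower bounds. Lengthening the window reduces the worst-case price proportionally until $T$ is of order $n/\log n$.

For tall matrices the gap is unbounded at every fixed size, already for $2\times1$. In (ii), the limit $T\to\infty$ is taken before the supremum. By (2), a window $T\ge\Lambda^{\rm post}$ brings the price within $1$ of that limit.

## 5 The Logarithmic Law Under Two-Sided Noise

We now let both factors be anisotropic and let the layer grow. Fix positive numbers $a_1,\dots,a_{m_0}$ and $b_1,\dots,b_{n_0}$. Let $A$ and $B$ repeat each of them $N$ times. The profile of a mode then depends only on its block $(i,j)$.

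For $\eta>0$, let $x(\eta),y(\eta)$ be the unique positive solution of
$$
x_i=\frac{a_i^2}{\eta+a_i^2q},\qquad y_j=\frac{b_j^2}{\eta+b_j^2p},\qquad p=\sum_{i\le m_0}x_i,\qquad q=\sum_{j\le n_0}y_j.\tag{3}
$$
Draw $\eta,\eta'$ independently with density proportional to $x_i(\eta)y_j(\eta)$, and set
$$r=\langle x(\eta),x(\eta')\rangle\,\langle y(\eta),y(\eta')\rangle .$$

**Theorem 3 (Wide layers).** *We have $0<r<1$. As $N\to\infty$, the profile and the prices in block $(i,j)$ converge, and the limits satisfy*
$$
\Phi(\rho)=\mathbb E\frac\rho{1-\rho^2r},\qquad
\Lambda^{\rm post}=\mathbb E\frac1{1-r},\qquad
\Lambda^{\rm pre}_\infty=\mathbb E\frac{\operatorname{artanh}\sqrt r}{\sqrt r}.\tag{4}
$$
*Consequently,*
$$\Lambda^{\rm pre}_T\le\frac{\Lambda^{\rm post}}{2T-1}+1+\frac12\log\Lambda^{\rm post}.$$
*The coefficient $\frac12$ cannot be lowered, whatever the additive constant. The update of Corollary 2 has limiting price at most $\Lambda^{\rm post}/T+\log3$.*

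Since $\log 3<1.1$, that update with a long enough window needs less than ten percent more gradients than a plain sum.

## 6 Conclusion

Momentum after the polar factor recovers none of the efficiency lost by orthogonalization. Heavy momentum before it reduces the price to at most a logarithm. This supports the order advocated in [1], under a criterion that no learning rate can change. The large gap appears only under anisotropic noise, and the entrywise sign has no such guarantee.

**Limitations and future work.** The results concern the exact polar factor, Gaussian noise and a weak, time-invariant signal. They do not give a convergence rate for training, where a long window also makes the buffer stale. We ran no experiments. Two-sided noise is treated only in the wide limit. We expect Theorem 1 to hold for it at every finite size, with some absolute constant, but have not proved this.

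# Appendix

## A Related Work

**Momentum and noise in Muon.** The three pipelines are those of [1]. The closest work is [4], from which we take the response-matched comparison and its Hermite expansion. That paper also observes that Nesterov momentum speeds up decorrelation, and links the ratio to the stationary loss of a quadratic surrogate. Its bound reads $\Lambda^{\rm pre}_\infty\le1+(\Lambda^{\rm post}-1)/3$ in our notation. It is stated for isotropic noise, but the argument applies to each mode. In Theorem 2(ii) it would give $O(n)$ for square matrices and no finite bound for tall ones. Chen et al. [6] study how structured sampling noise changes Muon's mean response.

**High-dimensional dynamics.** Paquette et al. [5] derive limiting drift and volatility kernels for Muon on a least-squares model, including the correlations created by momentum. They also find that an isolated small covariance eigenvalue can have a weak drift. Formula (4) is a Gaussian-noise counterpart of such kernels, obtained by standard resolvent methods [15]. Our contribution in Section 5 is the inequality and its sharpness.

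**Efficiency of normalized statistics.** For $n=1$, $\Lambda^{\rm post}$ is the inverse asymptotic efficiency of the spatial median. Its deterioration under anisotropy is classical [7, 8].

**Noise sensitivity.** Hermite weights are a standard way to measure sensitivity to Gaussian perturbations [12]. Eigenvector overlaps of correlated random matrices are studied in large dimension in [13, 14]. We know of no earlier bound for the polar factor that holds at every size and is uniform in the covariance.

## B Setup Conventions and Proof of Proposition 1

For a square-integrable, possibly vector-valued function $f$ of a standard array $W$, write
$$\|f\|_\rho^2=\mathbb E\langle f(W),f(W')\rangle=\sum_{k\ge0}\rho^k\,\mathbb E|f_k|^2,$$
where $f_k$ is the Hermite component of degree $k$. This is a Hilbert seminorm, bounded by the $L^2$ norm. Integrating out some coordinates of $W$ deletes Hermite terms, so it does not increase the seminorm.

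**The profile.** Changing the sign of a row or column of $Z$ does the same to $O$. Hence $\mathbb E[O_{ij}Z_{kl}]=\mathbb E[O_{ij}O'_{kl}]=0$ unless $(k,l)=(i,j)$.

The polar factor is the gradient of the nuclear norm, which is convex. So $O_{ij}$ is nondecreasing in $Z_{ij}$, with limits $\pm1$, and $c_{ij}:=\mathbb E[O_{ij}Z_{ij}]>0$. The function $O_{ij}$ is odd, with linear component $c_{ij}Z_{ij}$. This gives the series for $\Phi$.

**General filters.** Consider the update $\mathcal O(\sum_sh_sG_{t-s})$ with summable weights $h_s\ge0$. Its input noise is $\|h\|_2A\bar Z_tB$, where the $\bar Z_t$ are standard with lag correlations $\rho_s=\sum_uh_uh_{u+|s|}/\|h\|_2^2$. Differentiating the Gaussian density, and summing covariances, gives
$$J_{ij}=\frac{\|h\|_1}{\|h\|_2}\frac{c_{ij}}{a_ib_j},\qquad v_{ij}=c_{ij}^2\sum_{s\in\mathbb Z}\Phi(\rho_s).$$
Since $\sum_s\rho_s=\|h\|_1^2/\|h\|_2^2$,
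$$\Lambda=\frac{\sum_{s\in\mathbb Z}\Phi(\rho_s)}{\sum_{s\in\mathbb Z}\rho_s}.\tag{5}$$

A signal of size $\theta\to0$ changes the update by a function of $\bar Z_t$ with $L^2$ norm $o(1)$. The sum of $K$ such changes has variance $o(1)\,K\sum_s\rho_s$. This proves (1).

Polar-only has price $\Phi(1)$ by (5). Post-polar applies a linear filter of total mass one to the Polar-only updates, which changes neither the mean nor the long-run variance.

For Pre-polar, $\rho_s=\beta^{|s|}$. Write $\beta=e^{-2u}$, so that $\tanh u=1/(2T-1)$. Then
$$\Lambda^{\rm pre}_T=\sum_kw_k\frac{\tanh u}{\tanh ku},\qquad
\max\Big\{\frac1k,\tanh u\Big\}\le\frac{\tanh u}{\tanh ku}\le\frac1k+\tanh u .$$
The bounds follow from $\tanh ku\le\min\{1,k\tanh u\}$, $\coth ku\le1+1/(ku)$ and $\tanh u\le u$. Summing them proves (2). ∎

## C Proofs in Section 3

We write a row of the polar factor as a positive mixture of simpler functions. Each depends on the kernel of an *isotropic* Gaussian matrix and on an independent Gaussian vector. Lemmas 1 and 2 treat these two ingredients, and Lemma 3 constructs the mixture.

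### C.1 Three lemmas

Let $X,X'$ be $\rho$-correlated standard $(n-1)\times n$ matrices, with $0\le\rho<1$. Let $\Theta\in[0,\pi/2]$ be the angle between their kernels, so $\Theta=0$ if $n=1$. Put
$$\kappa_n=\mathbb E\frac{\cos^2\Theta}{1-\rho^2\cos^2\Theta}.$$

**Lemma 1 (Angle between correlated kernels).**
$$
\text{(a)}\ \ \kappa_n\le\frac2{(n+1)\tau^2},\qquad
\text{(b)}\ \ n\kappa_n\le\frac1{\tau^2}+\frac C{n\tau^4},\qquad
\text{(c)}\ \ \mathbb E\cos^2\Theta\ge\frac1{8+n\tau^2}.
$$

*Proof.* The case $n=1$ is immediate. For an integer $s\ge0$, let $\mathbb P_{n,s}$ be the law under which the Gaussian density of $X$ is reweighted by $\det(XX^\top)^{s/2}$, and $X'$ is $\rho X$ plus $\tau$ times an independent standard matrix. We claim that under $\mathbb P_{n,s}$, for $n\ge2$,
$$
\tan^2\Theta\overset d=\frac{\tau^2\chi_{n-1}^2}D,\qquad D=\big(t\chi_{s+2}+\sqrt{1-t^2}\,\zeta\big)^2.\tag{6}
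$$
Here $t$ has the law of $\rho\cos\Theta$ under $\mathbb P_{n-1,s+1}$, $\zeta$ is standard, and $t,\chi_{n-1},\chi_{s+2},\zeta$ are independent.

Let $X_0$ be a square Gaussian matrix of size $n-1$, reweighted by $|\det X_0|^{s+1}$. Let $U$ be an independent Haar orthogonal matrix. Then $X\overset d=[0,X_0]U$, because both sides are right-invariant and both have a Wishart row Gram matrix with $n+s$ degrees of freedom. The rotation $U$ does not affect the law of the angle, so we drop it.

Now $X'=[\tau y,X_0']$, with $y$ standard and independent of $X_0'$. Hence $\tan\Theta=\tau|(X_0')^{-1}y|$. The law of $X_0'$ is left-invariant, so we may replace $y$ by $|y|e_1$. The number $|(X_0')^{-1}e_1|^{-1}$ is the distance from the first row of $X'_0$ to the span of its other rows.

Let $x$ be the first row of $X_0$. Let $X_1$ consist of its other rows, with unit kernel vector $\nu_1$. Since
$$|\det X_0|=\det(X_1X_1^\top)^{1/2}\,|\langle x,\nu_1\rangle|,$$
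the pair $(X_1,X_1')$ has law $\mathbb P_{n-1,s+1}$. Given this pair, $x$ has component $\pm\chi_{s+2}$ along $\nu_1$ and is independently standard on $\nu_1^\perp$. The squared distance $\langle x',\nu_1'\rangle^2$ therefore has the law of $D$, with $t=\rho|\langle\nu_1,\nu_1'\rangle|$. This proves (6).

For independent standard $g,\tilde g\in\mathbb R^{s+2}$, the variable $D$ has the law of the squared component of the standard vector $tg+\sqrt{1-t^2}\,\tilde g$ along $g$. So $D$ is stochastically at most $\chi^2_{s+2}$, and
$$
\mathbb E_{n,s}\frac{\cos^2\Theta}{1-\rho^2\cos^2\Theta}
=\mathbb E_{n,s}\frac1{\tau^2+\tan^2\Theta}
=\frac1{\tau^2}\mathbb E\frac D{D+\chi^2_{n-1}}\le\frac{s+2}{(n+s+1)\tau^2}.\tag{7}
$$
Taking $s=0$ gives (a).

Keep $s=0$ and let $n\ge4$. Applying (7) to $\mathbb P_{n-1,1}$ gives
$$\mathbb ED=1+\mathbb Et^2\le1+\frac3{(n+1)\tau^2}.$$
Also $\kappa_n\le\tau^{-2}\,\mathbb ED\;\mathbb E\chi_{n-1}^{-2}=\tau^{-2}\,\mathbb ED/(n-3)$. This proves (b) for $n\ge4$, and (a) covers $n\le3$.

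Finally, $\cos^2\Theta\overset d=D/(D+\tau^2\chi^2_{n-1})$. By Cauchy–Schwarz,
$$\mathbb E\cos^2\Theta\ge\frac{(\mathbb ED)^2}{\mathbb ED^2+\tau^2(n-1)\mathbb ED}.$$
Since $\mathbb ED\ge1$ and $\mathbb ED^2\le\mathbb E\chi_2^4=8$, (c) follows. ∎

**Lemma 2 (Correlated quadratic forms).** *Let $g,g'$ be $t$-correlated standard vectors, $0\le t<1$. Let $\omega=(1+b+|Lg|^2)^{-1/2}$, for a number $b\ge0$ and a matrix $L$. Then*
$$
\mathbb E\frac{\omega^2\omega'^2}{1-t^2\omega^2\omega'^2}\le\frac{(\mathbb E\omega^2)^2}{1-t^2},\qquad
\mathbb E[\omega\omega']\le\frac{(\mathbb E\omega)^2}{\sqrt{1-t^2}}.
$$

*Proof.* Put $x(g)=b+|Lg|^2$ and $\sigma^2=1-t^2$, and write $g'=tg+\sigma\tilde g$. Abbreviate $x=x(g)$, $x'=x(g')$ and $\tilde x=x(\tilde g)$.

Anderson's inequality [11] says that translating a symmetric convex set cannot increase its centered Gaussian measure. Thus, given $g$, the variable $x'$ is stochastically at least $x(\sigma\tilde g)\ge\sigma^2\tilde x$.

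The two integrands are $(\sigma^2+x+x'(1+x))^{-1}$ and $((1+x)(1+x'))^{-1/2}$. Both decrease in $x'$, so we may replace $x'$ by $\sigma^2\tilde x$. The claims follow from the independence of $x$ and $\tilde x$, and from
$$\sigma^2+x+\sigma^2\tilde x(1+x)\ge\sigma^2(1+x)(1+\tilde x),\qquad1+\sigma^2\tilde x\ge\sigma^2(1+\tilde x).\qquad∎$$

**Conventions for one row.** By transposition and scaling, assume $B=I$ and $a_i=1$. Let $z,o\in\mathbb R^n$ be the $i$-th rows of $Z$ and $O$. Let $Y$ consist of the other rows of $Z$, and let $A_-$ be the corresponding part of $A$. Put
$$S_\eta=\eta^2I+Y^\top A_-^2Y .$$
The columns are exchangeable, so
$$\Phi(\rho)=\frac{n\,\|o\|_\rho^2}{(\mathbb E\langle z,o\rangle)^2}.\tag{8}$$
The identity $\frac2\pi\int_0^\infty\frac{\sigma\,d\eta}{\sigma^2+\eta^2}=1$ for $\sigma>0$ gives
$$
o=\frac2\pi\int_0^\infty o_\eta\,d\eta,\qquad o_\eta=(S_\eta+zz^\top)^{-1}z=\frac{S_\eta^{-1}z}{1+z^\top S_\eta^{-1}z}.\tag{9}
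$$
The truncated integrals have length at most one, so they also converge in $L^2$.

Take independent auxiliary variables: a standard $(n-1)\times(m-1)$ matrix $\Gamma$, a standard $(n-1)\times n$ matrix $E$, and $\chi\sim\chi_n$. Let $\nu$ be a unit vector, with a uniformly random sign, in the kernel of $\Gamma A_-Y+\eta E$. Define
$$\psi=\frac{\chi\,\nu}{\sqrt{\nu^\top S_\eta\nu}},\qquad\omega=\frac{|\psi|}{\sqrt{1+|\psi|^2}}.$$

**Lemma 3 (Reduction to an isotropic kernel).** *Suppose $\eta>0$, or $\eta=0$ and $m>n$.*

*(a) Given $Y$, we have $\psi\sim\mathcal N(0,S_\eta^{-1})$.*

*(b) Fix $\Gamma$ and $\chi$ outside a null set, and take $\rho$-correlated copies of $(Y,E)$. The angle between the lines of $\nu$ and $\nu'$ has the law of $\Theta$. Given these lines, $(\omega,\omega')$ is distributed as in Lemma 2 with $t=\rho\cos\Theta$, for some $b$ and $L$ that do not depend on the lines.*

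*Proof.* Given $Y$, the rows of $\Gamma A_-Y+\eta E$ are independent $\mathcal N(0,S_\eta)$ vectors. So the direction of $S_\eta^{1/2}\nu$ is uniform, and $S_\eta^{1/2}\psi$ is standard. This proves (a).

For (b), stack $Y$ and $E$ into a standard matrix $\widehat Y$. The fixed matrix $[\Gamma A_-,\eta I]$ has rank $n-1$. Choose an orthogonal matrix $[U_1,U_2]$ such that the columns of $U_1$ span its row space. Then $X=U_1^\top\widehat Y$ and $\widetilde X=U_2^\top\widehat Y$ are independent standard matrices, and $\nu$ spans $\ker X$. This gives the law of the angle.

With $g=\widetilde X\nu$, we have $\widehat Y\nu=U_2g$. Therefore
$$\omega^{-2}=1+\frac{\eta^2+|A_-Y\nu|^2}{\chi^2}=1+b+|Lg|^2$$
for fixed $b$ and $L$. The sign of $\nu$ does not affect $\omega$, so take $\langle\nu,\nu'\rangle\ge0$. Given $X$ and $X'$, the vectors $g,g'$ are then standard and $\rho\cos\Theta$-correlated. ∎

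### C.2 Proof of Theorem 1

Fix $\eta>0$ and define
$$H(u)=\int_0^\infty\sin(su)\,e^{-s^2/2}\,ds,\qquad f=\psi\,H(\langle\psi,z\rangle).$$
The vector $f$ does not depend on the sign of $\nu$, and $|f|\le C\chi/\eta$. By Lemma 3(a),
$$
\mathbb E[f\mid z,Y]=\int_0^\infty s\,S_\eta^{-1}z\;e^{-s^2(1+z^\top S_\eta^{-1}z)/2}\,ds=o_\eta.\tag{10}
$$

**One component of the mixture.** Fix $\Gamma$ and $\chi$, and regard $f$ as a function of the standard array $(z,Y,E)$. Integrating over $z$ gives
$$\mathbb E_z\langle z,f\rangle=\int_0^\infty s|\psi|^2e^{-s^2(1+|\psi|^2)/2}\,ds=\omega^2.\tag{11}$$

Take $\rho$-correlated copies of the array, with $\langle\nu,\nu'\rangle=\cos\Theta$. Given $(Y,E,Y',E')$, the variables $\gamma=\langle\nu,z\rangle$ and $\gamma'=\langle\nu',z'\rangle$ are standard with correlation $t=\rho\cos\Theta$. They satisfy
$$\mathbb E[\sin(u\gamma)\sin(u'\gamma')]=e^{-(u^2+u'^2)/2}\sinh(tuu').$$
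Rescale the two integration variables by $\sqrt{1+|\psi|^2}$ and $\sqrt{1+|\psi'|^2}$. This gives
$$
\begin{aligned}
\mathbb E_{z,z'}\langle f,f'\rangle
&=\omega\omega'\cos\Theta\int_0^\infty\!\!\int_0^\infty e^{-(s^2+s'^2)/2}\sinh(t\omega\omega'ss')\,ds\,ds'\\
&=\omega\omega'\cos\Theta\sum_{k\ge0}\frac{(2^kk!)^2}{(2k+1)!}(t\omega\omega')^{2k+1}
\le\rho\cos^2\Theta\,\frac{\omega^2\omega'^2}{1-t^2\omega^2\omega'^2},
\end{aligned}
$$
because every coefficient is at most one. Lemma 3(b), Lemma 2 and (11) now yield
$$\|f\|_\rho\le\sqrt{\rho\kappa_n}\;\mathbb E\omega^2=\sqrt{\rho\kappa_n}\;\mathbb E\langle z,f\rangle.\tag{12}$$

**Averaging the components.** The left side of (12) is a seminorm of $f$, and the right side is linear in $f$. So the inequality is preserved when we integrate out $E$, average over $(\Gamma,\chi)$, and integrate over $\eta$. By (10) and (9), these operations turn $f$ into $o$. With (8), we obtain
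$$\Phi(\rho)\le\rho\,n\kappa_n.\tag{13}$$
Lemma 1(a) completes the proof. ∎

### C.3 Proof of Corollary 1

Write $\Lambda=\Lambda^{\rm post}\ge1$. The series for $\Phi$ gives $\Phi(\rho)/\rho\le\Lambda$. Split the integral in (2) at $1-1/\Lambda$, and apply Theorem 1 to the first part:
$$\Lambda^{\rm pre}_\infty\le2\operatorname{artanh}(1-1/\Lambda)+1=\log(2\Lambda-1)+1 .$$
The upper bound in (2) gives the claim. ∎

### C.4 Proof of Corollary 2

Let $\varepsilon=(2T-1)^{-1/2}$. The filter is $h_s=(1-\beta)\beta^s+\varepsilon\mathbf 1_{s=0}$, so
$$\sum_uh_u^2=2(\varepsilon^2+\varepsilon/T),\qquad\sum_uh_uh_{u+s}=\beta^s(\varepsilon^2+\varepsilon/T)\quad(s\ge1).$$
Hence $\rho_s=\beta^{|s|}/2$ for $s\ne0$, and $\sum_s\rho_s=T$. We also have $(1-\beta)\beta^k/(1-\beta^k)\le1/k$. By (5), the price is
$$
\frac{\Lambda^{\rm post}}T+2\sum_k\frac{w_k}{2^k}\frac{(1-\beta)\beta^k}{1-\beta^k}
\le\frac{\Lambda^{\rm post}}T+2\int_0^{1/2}\frac{\Phi(\rho)}\rho\,d\rho.\tag{14}
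$$
By Theorem 1, the last term is at most $4\operatorname{artanh}\frac12=2\log3$. ∎

## D Proofs in Section 4

We keep the conventions of Appendix C. The bound (13) is not integrable at $\rho=1$, so short lags need a second estimate.

**Lemma 4 (Short lags).** *If $m=n$, then $\Phi(1)\le\pi n/2$. If $m\ge n$, then $\Phi(\rho)\le C(n+\sqrt n/\tau)$ for $0\le\rho<1$.*

*Proof.* Suppose $m=n$, and put $\Xi=AZ$. Then $|o|=1$, and Jensen's inequality gives
$$\langle z,o\rangle=\big((\Xi\Xi^\top)^{1/2}\big)_{ii}\ge\big((\Xi\Xi^\top)^{-1}\big)_{ii}^{-1/2}.$$
The right side is the distance from $z$ to the row space of $Y$, whose mean is $\sqrt{2/\pi}$. So (8) gives $\Phi(\rho)\le\Phi(1)\le\pi n/2$.

Suppose $m>n$. A nonnegative quadratic form $F$ in a standard vector satisfies $\mathbb EF^2\le3(\mathbb EF)^2$. Cauchy–Schwarz and Jensen's inequality therefore give
$$\frac{\mathbb EF}{1+3\mathbb EF}\le\mathbb E\frac F{1+F}\le\frac{\mathbb EF}{1+\mathbb EF}.\tag{15}$$
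Put $\alpha=\operatorname{tr}S_0^{-1}$ and $\lambda=\alpha/(1+\alpha)$, both functions of $Y$. Since $|o|^2=F/(1+F)$ for $F=z^\top S_0^{-1}z$,
$$\lambda/3\le\mathbb E\big[|o|^2\mid Y\big]\le\lambda.\tag{16}$$

**Numerator of (8).** Cauchy–Schwarz, conditionally on $(Y,Y')$, gives $\|o\|_\rho\le\|\sqrt\lambda\|_\rho$. Use Lemma 3 with $\eta=0$, and apply (15) to $F=|\psi|^2$. We get
$$\lambda/3\le\mathbb E[\omega^2\mid Y]\le\lambda,\qquad\mathbb E[\omega^4\mid Y]\le\min\{1,3\alpha^2\}\le12\lambda^2 .$$
Hölder's inequality then yields $\sqrt\lambda/18\le\mathbb E[\omega\mid Y]\le\sqrt\lambda$.

For fixed $\Gamma$ and $\chi$, Lemmas 2 and 3 give
$$\|\omega\|_\rho^2\le(\mathbb E\omega)^2\;\mathbb E(1-\rho^2\cos^2\Theta)^{-1/2}\le(\mathbb E\omega)^2\sqrt{1+\kappa_n}.$$
The seminorm is monotone on nonnegative functions. Averaging as in Appendix C.2, we conclude that
$$\|o\|_\rho\le18\,(1+\kappa_n)^{1/4}\,\mathbb E\sqrt\lambda .$$

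**Denominator of (8).** Every eigenvalue of $S_0^{-1}$ is at most $\alpha$, so $\operatorname{tr}S_\eta^{-1}\ge\alpha/(1+\eta^2\alpha)$. By (9) and (15),
$$
\mathbb E[\langle z,o\rangle\mid Y]\ge\frac2\pi\int_0^\infty\frac{\alpha\,d\eta}{1+3\alpha+\alpha\eta^2}=\sqrt{\frac\alpha{1+3\alpha}}\ge\sqrt{\lambda/3}.
$$
Thus $\Phi(\rho)\le972\,n\sqrt{1+\kappa_n}$, and Lemma 1(a) finishes the proof. ∎

### D.1 Proof of Theorem 2

**Upper bounds.** Lemma 4 gives the upper bound in (i). For (ii), let $\rho_0=1-1/(2n)$. By (13) and Lemma 1(b),
$$
\int_0^{\rho_0}\frac{\Phi(\rho)}\rho\,d\rho\le\operatorname{artanh}\rho_0+\frac Cn\int_0^{\rho_0}\frac{d\rho}{(1-\rho)^2}\le\frac12\log(4n)+2C .
$$
By Lemma 4, the rest of the integral is at most a constant times
$$\int_{\rho_0}^1\Big(n+\sqrt{\frac n{1-\rho}}\Big)d\rho=\frac12+\sqrt2 .$$

**One quiet row.** Let $m=n$, $A=\operatorname{diag}(1,\dots,1,\delta)$ and $i=n$, and send $\delta\to0$. The matrix $O$ maximizes $\langle\,\cdot\,,AZ\rangle_F$ over orthogonal matrices. So the first $n-1$ rows of any limit point form $\mathcal O(Y)$. Its last row is $\pm\nu$, where $\nu$ is a unit vector in $\ker Y$. Since $\langle z,o\rangle\ge0$, we have $o\to\nu\operatorname{sign}\langle\nu,z\rangle$ almost surely, and hence in $L^2$.

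The signs of two $t$-correlated standard variables have correlation $\frac2\pi\arcsin t$. Therefore
$$\Phi(\rho)\to n\,\mathbb E\big[\cos\Theta\,\arcsin(\rho\cos\Theta)\big].$$
At $\rho=1$ we have $\Theta=0$ and the limit is $\pi n/2$. This proves (i) for $m=n$. By Lemma 1(c) and Fatou's lemma,
$$\liminf_{\delta\to0}\Lambda^{\rm pre}_\infty\ge\int_0^1\frac{n\,d\rho}{8+2n(1-\rho)}=\frac12\log(1+n/4).$$

The polar factor is continuous at matrices of full column rank. Appending rows whose scales tend to zero therefore preserves the prices of the existing modes in the limit. So the lower bound in (ii) holds for all $m\ge n$.

**Tall matrices.** By the same observation, it suffices to prove the rest of (i) for $m=n+1$. Take $a_i=1$ and $A_-=\delta^{-1}I$, with $\delta<1/2$. Then $\alpha=\delta^2\sum_{l\le n}d_l^{-2}$, where $d_l\sim\chi_1$ is the distance from row $l$ of $Y$ to the span of its other rows. By (16),
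$$\mathbb E|o|^2\ge\tfrac16\,\mathbb P(d_1\le\delta)\ge c\delta,$$
and
$$\mathbb E\langle z,o\rangle\le\sqrt n\,\mathbb E\sqrt\lambda\le n^{3/2}\,\mathbb E\min\{1,\delta/d_1\}\le Cn^{3/2}\delta\log(1/\delta).$$
By (8), $\Phi(1)\to\infty$ as $\delta\to0$.

**Finite windows.** Part (iii) follows from (i), (ii) and (2). ∎

## E Proofs in Section 5

### E.1 Proof of Theorem 3

**The system (3).** Put $p(q)=\sum_ia_i^2/(\eta+a_i^2q)$. The system is equivalent to
$$\sum_j\frac{b_j^2}{\eta q+b_j^2\,q\,p(q)}=1 .$$
Since $qp(q)$ increases, the left side decreases strictly from $\infty$ to $0$. So there is exactly one positive solution. From $x_i<1/q$ and $y_j<1/p$, we get $|x|^2<p/q$ and $|y|^2<q/p$. Cauchy–Schwarz then gives $r<1$.

**One resolvent.** Normalize $\Xi=AZB/\sqrt N$, and fix $\eta>0$. Write
$$
\begin{pmatrix}\eta I&\Xi\\-\Xi^\top&\eta I\end{pmatrix}^{-1}=\begin{pmatrix}P&-R\\R^\top&Q\end{pmatrix},\qquad R=\Xi(\eta^2I+\Xi^\top\Xi)^{-1}.
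$$
The blocks have norm at most $1/\eta$, and $P,Q$ are positive definite. Deleting a row or column of $\Xi$ changes each block by a matrix of bounded rank and norm.

Let $p_N=N^{-1}\operatorname{tr}A^2P$ and $q_N=N^{-1}\operatorname{tr}B^2Q$. Suppose row $k$ of $\Xi$, denoted $\xi$, lies in block $i$. Let $Q^{(k)}$ be $Q$ computed without that row. The Schur complement formula, and the $O(1/N)$ conditional variance of the quadratic form, give
$$P_{kk}^{-1}=\eta+\xi^\top Q^{(k)}\xi=\eta+a_i^2q_N+o_{L^2}(1).$$
The same argument applies to columns. So the bounded pair $(p_N,q_N)$ satisfies the two equations for $(p,q)$ up to errors that vanish in probability. By uniqueness, it converges to $(p,q)$ in probability.

**One entry.** Take an entry $(k,l)$ in block $(i,j)$. A circle denotes deletion of row $k$ and column $l$. Let $\xi$ and $\tilde\xi$ be the remaining parts of that row and that column. The $2\times2$ Schur complement gives
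$$
R_{kl}=\frac s{s^2+(\eta+\xi^\top Q^\circ\xi)(\eta+\tilde\xi^\top P^\circ\tilde\xi)},\qquad s=\Xi_{kl}-\tilde\xi^\top R^\circ\xi .
$$
Write $s=a_ib_j\hat s/\sqrt N$. With $z,\tilde z$ the corresponding parts of $Z$,
$$\hat s=Z_{kl}-N^{-1/2}\,\tilde z^\top A^\circ R^\circ B^\circ z .$$
This variable has bounded fourth moment. The denominator of $R_{kl}$ is at least $\eta^2$, and tends in probability to $a_i^2b_j^2/(x_iy_j)$. Hence
$$\sqrt N\,R_{kl}=\frac{x_iy_j}{a_ib_j}\,\hat s+o_{L^2}(1),\qquad\mathbb E[\hat sZ_{kl}]=1.\tag{17}$$

**Two resolvents.** Let primes refer to a $\rho$-correlated copy evaluated at a fixed $\eta'>0$, where $0\le\rho\le1$. Put $\gamma_N=N^{-1}\mathbb E\langle ARB,AR'B\rangle_F$. Integrating over the deleted row and column gives
$$\mathbb E[\hat s\hat s']=\rho+\rho^2\gamma_N+o(1).$$
Substituting (17) into the definition of $\gamma_N$, and summing over the blocks, gives $\gamma_N=r(\rho+\rho^2\gamma_N)+o(1)$. Since $r<1$,
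$$
N\,\mathbb E[R_{kl}R'_{kl}]\to\frac{x_iy_jx_i'y_j'}{a_i^2b_j^2}\,\frac\rho{1-\rho^2r},\qquad
\sqrt N\,\mathbb E[R_{kl}Z_{kl}]\to\frac{x_iy_j}{a_ib_j}.\tag{18}
$$

**Integration over $\eta$.** For $0<\epsilon<1$, let $O^\epsilon=\frac2\pi\int_\epsilon^{1/\epsilon}R\,d\eta$. Entries in a block have the same law, so $N\,\mathbb ER_{kl}^2\le N^{-1}\mathbb E\|R\|_F^2\le n_0/\eta^2$. By dominated convergence, we may integrate (18) over $\eta,\eta'\in[\epsilon,1/\epsilon]$.

The truncation error satisfies
$$
N\,\mathbb E(O-O^\epsilon)_{kl}^2\le\frac1N\,\mathbb E\sum_\sigma\Big[\frac2\pi\Big(\arctan\frac\epsilon\sigma+\arctan\epsilon\sigma\Big)\Big]^2,
$$
where $\sigma$ runs over the $N\min\{m_0,n_0\}$ singular values of $\Xi$. These lie within fixed factors of the singular values of $Z/\sqrt N$. By the Marchenko–Pastur theorem, the latter have a compactly supported limiting distribution with no atom at zero. So the error vanishes when $N\to\infty$ and then $\epsilon\to0$.

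Monotone convergence in $\epsilon$ now proves the formula for $\Phi$ in (4), including at $\rho=1$. All the integrals are finite, because $N\,\mathbb E(O^\epsilon_{kl})^2\le n_0$. The bound $\Phi(\rho)\le\rho\,\Phi(1)$ lets us pass to the limit in (5) and in the integral in (2). This gives the rest of (4).

**The inequalities.** We have
$$\frac{\operatorname{artanh}\sqrt r}{\sqrt r}=\sum_{k\ge0}\frac{r^k}{2k+1}\le1+\frac12\log\frac1{1-r}.$$
Jensen's inequality and (2) give the bound on $\Lambda^{\rm pre}_T$. The limiting profile is at most $\rho/(1-\rho^2)$, so (14) gives the bound with $\log3$.

**Sharpness.** Take $m_0=n_0=d\ge2$, all $b_j=1$, $a_1=\dots=a_{d-1}=a$ and $a_d=1$. Consider block $(d,1)$. Then $y_j=q/d$, and (3) becomes
$$d=\eta q+(d-1)\frac{a^2q}{\eta+a^2q}+\frac q{\eta+q}.$$
As $a\to\infty$, $q$ decreases to the positive root $q_*$ of $q_*(\eta+q_*)=1$. Hence
$$\liminf_{a\to\infty}r=\liminf_{a\to\infty}\frac1d\sum_i(qx_i)(q'x_i')\ge1-\frac1d .$$

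The weight $x_dy_1=q/(d(\eta+q))$ is at most $\min\{1,\eta^{-2}\}$, and it tends to $q_*^2/d$. The substitution $\eta=1/q_*-q_*$ gives $\int_0^\infty q_*^2\,d\eta=4/3$. Thus the wide limit of $\sqrt N\,\mathbb E[O_{kl}Z_{kl}]$ tends to $8/(3\pi d)$.

Each row of $O$ is a unit vector with $dN$ exchangeable entries, so $N\,\mathbb EO_{kl}^2=1/d$. Using Fatou's lemma and $\operatorname{artanh}\sqrt r\ge\frac12\log\frac1{1-r}$, we obtain
$$\lim_{a\to\infty}\Lambda^{\rm post}=\frac{9\pi^2}{64}\,d,\qquad\liminf_{a\to\infty}\Lambda^{\rm pre}_\infty\ge\frac12\log d .$$
Letting $d\to\infty$ shows that the coefficient $\frac12$ is optimal. ∎
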